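# No Level Depletion in a Family of Chaotic Andreev Maps with Weak Normal Reflection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random-matrix theory of the chaotic Andreev quantum dot predicts that half a level is missing at the Fermi energy, and that the tunnel conductance has a matching weak-localization correction. Both predictions are shown to fail for a family of impurity-free quantum maps. The normal dynamics is an analytic kicked Anosov map on $N$ channels. The order parameter has zero mean and a generic phase from an explicit family. The interface reflects normally with probability $R\le N^{-\kappa}$, where $\kappa>0$ is arbitrary. As $N\to\infty$, the density of states near the Fermi energy is flat in every sample after band-limited smoothing over a fixed number of level spacings. Yet for $R=N^{-\kappa}$ with $\kappa<1$, the classical particle-hole motion mixes long before the Heisenberg time. In this family the random-matrix density therefore requires $R\ge N^{-o(1)}$. The case of fixed $R$ is left open.

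---

Classical chaos is generally expected to produce random-matrix level statistics once the classical motion relaxes faster than the Heisenberg time [1]. Altland and Zirnbauer [2] extended this expectation to a metallic dot surrounded by a superconductor, and found the universality class now called C [3]. Their conditions are that particles and holes move chaotically, that the pairing field averages to zero, and that the rate of Andreev reflection far exceeds the level spacing $\delta$. For the mean density of the scaled energies $u=E/\delta$, and for the mean conductance through many weakly coupled channels, they obtained

$$
\rho(u)=1-\frac{\sin 2\pi u}{2\pi u},\qquad \langle g\rangle=X-1+e^{-X}. \tag{1}
$$

Here $g$ is in units of $2e^2/h$, and $X$ is $2\pi$ times the level width in units of $\delta$.

The magnetic field in [2] is too weak to bend trajectories, so holes retrace the paths of particles. Ergodicity then relies on normal reflection from a barrier at the interface. How weak can that barrier be? For an interface with $N$ channels and reflection probability $R$, the golden rule suggests that $R\gg1/N$ is enough. In this Letter we construct chaotic maps for which no power law $R=N^{-\kappa}$ is enough.

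The ideal interface, $R=0$, has long been known to be exceptional. Retracing makes its classical motion periodic [4], can localize quasiparticles [5], and permits an adiabatic quantization based on the slow drift of the retraced orbits [6]. Gnutzmann, Seif, von Oppen and Zirnbauer [7] stressed that universality needs the *combined* particle-hole dynamics to be chaotic, and achieved this by bending the trajectories. Failures of random-matrix theory for the proximity gap, governed by the Ehrenfest time, are reviewed in [8]. Direct perturbation of the ideal interface controls the levels on the scale $\delta$ only for $R\ll N^{-2}$. Our result is rigorous on that scale even when a classical quasiparticle is normally reflected $N^{1-\kappa}$ times per Heisenberg time.

The mechanism is easy to describe informally. Because of retracing, a quasiparticle stays on one trajectory of the normal dot, which is a chain of chords. A chord carries an Andreev level at zero energy only if the superconducting phases at its two ends differ by $\pi$. Generically, every trajectory contains only finitely many such chords. Tunneling across $m$ other chords has amplitude of order $R^{m/2}$, which is negligible for a suitable $m$ independent of $N$. The quasiparticle can then escape only through the drift of the trajectory itself, at a speed of order $1/N$. In our examples this drift has a definite direction. Hence nothing returns to its starting point for a fixed fraction of the Heisenberg time, and no depletion can build up.

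The model is a version of the quantum Andreev map [9], with one time step per collision with the interface. Let $V(q)=Aq^2+v(q)$, where $A$ is an integer, $v$ is real analytic with period one, and $V''\ge2$. Successive collision points $q_n\in\mathbb R/\mathbb Z$ obey

$$
q_{n+1}=2V'(q_n)-q_{n-1}.
$$

We write $x=(q_0,q_1)$ and $f(x)=(q_1,q_2)$. By the cone criterion, $f$ is an area-preserving Anosov map of the torus. It has countably many periodic points, and correlations of smooth functions decay exponentially [10]. It need not be linear. Its quantization is the symmetric unitary matrix

$$
U=e^{i\mu}D\Phi D,\qquad D_{jk}=\delta_{jk}\,e^{2\pi iNV(j/N)},\qquad \Phi_{jk}=N^{-1/2}e^{-2\pi ijk/N},
$$

where $j,k\in\mathbb Z/N\mathbb Z$ and $\mu$ plays the role of the chemical potential.

The magnetic field enters only through the winding of the superconducting phase,

$$
\phi(q)=2\pi q+\psi(3q),\qquad |\psi'|<\pi/3 .
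$$

Here $\psi$ is a real trigonometric polynomial of period one and degree at most three, with no constant term, so it has six parameters. Since $\phi(q+1/3)=\phi(q)+2\pi/3$, the pairing field $e^{i\phi}$ has mean zero. Put $Z=\mathrm{diag}(e^{i\phi(j/N)})$, $\tau=\sqrt R$ and $\sigma=\sqrt{1-R}$. Particles and holes evolve by

$$
F=\begin{pmatrix}\tau&-\sigma Z\\ \sigma Z^\dagger&\tau\end{pmatrix}
\begin{pmatrix}U&0\\0&U^{-1}\end{pmatrix}. \tag{2}
$$

As $U^{-1}$ is the complex conjugate of $U$, the matrix $F$ lies in the compact group $\mathrm{Sp}(2N)$, which is the symmetry of class C. We denote its eigenvalues by $e^{-iE_j}$, with $-\pi<E_j\le\pi$.

The classical counterpart of (2) is a Markov process on pairs $(x,s)$, with $s=1$ for a particle and $s=-1$ for a hole. In each step $x$ moves to $f^s(x)$, and then $s$ changes sign with probability $1-R$. This process relaxes, algebraically, on the time scale $1/R$ when $R$ is small.

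**Proposition.** *Start the process from the uniform distribution, and let $0<R<1$. For smooth functions $a,b$ of $(x,s)$, with $a$ of mean zero,*

$$
|\langle a(x_t,s_t)\,b(x_0,s_0)\rangle|\le C\,[tR(1-R)]^{-1/2},
$$

*where $C$ is independent of $t\ge1$ and $R$.*

*Proof.* Write $a=a^\circ+\alpha s$, where $a^\circ$ has zero mean in $x$ for each $s$. The term $\alpha s$ contributes $O(|1-2R|^t)=O(e^{-2tR(1-R)})$. We have $x_t=f^{n_t}x_0$ with $n_t=s_0+\dots+s_{t-1}$, and the signs are independent of $x_0$. By exponential mixing, $a^\circ$ contributes at most $C\max_n\Pr(n_t=n)$.

Condition on the signs at even times. Those at odd times are then independent, and $s_{2j+1}$ is a fair sign whenever $s_{2j}\ne s_{2j+2}$. The number $k$ of such fair signs in $n_t$ is binomial with parameters $\lfloor t/2\rfloor$ and $2R(1-R)$. Hence

$$
\max_n\Pr(n_t=n)\le\langle(k+1)^{-1/2}\rangle\le\langle(k+1)^{-1}\rangle^{1/2}\le[tR(1-R)]^{-1/2}.\qquad∎
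$$

Let $\theta(x)=\phi(q_1)-\phi(q_0)$ be the phase difference across a chord, and put $\theta_n=\theta\circ f^n$. The resonant chords form the set

$$
\Gamma=\{x:\ \theta(x)=\pi \bmod 2\pi\}.
$$

Call $\phi$ *generic* if, for every $x$, only finitely many $n\in\mathbb Z$ satisfy $f^nx\in\Gamma$.

**Lemma 1.** *For each $V$, the phase $\phi$ is generic for Lebesgue almost every $\psi$.*

*Proof.* If $3q_0=3q_1 \bmod 1$, then $\theta(x)$ is a multiple of $2\pi/3$, so $x\notin\Gamma$. Otherwise $L_x(\psi)=\psi(3q_1)-\psi(3q_0)$ is a nonzero linear form in $\psi$. Thus for almost every $\psi$, none of the countably many periodic points lies on $\Gamma$.

Suppose a nonperiodic orbit meets $\Gamma$ infinitely often. The map $x\mapsto\{3q_0,3q_1\}$ is finite-to-one, so the visits produce infinitely many different pairs of distinct points. Choose three of these pairs, each containing a point absent from the preceding ones. Trigonometric polynomials of degree three interpolate arbitrary values at six points, and constants drop out of $L_x$. The three corresponding forms are therefore linearly independent.

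Now fix $n_1,n_2,n_3$, and consider the open set of $x$ on which the forms $L_{f^{n_i}x}$ are independent. There the map $(x,\psi)\mapsto(\theta_{n_1},\theta_{n_2},\theta_{n_3})$ is a submersion. The preimage of $(\pi,\pi,\pi)$ has dimension $2+6-3=5$, so its projection to the six-dimensional space of $\psi$ is a null set. Take the union over the countably many triples. ∎

We first consider the closed dot. The probability density of $\theta \bmod 2\pi$ is smooth and positive, because $q_0,q_1$ are independent and $\phi'>0$. Let $\nu(E)$ be twice its value at $2E+\pi$. As the proof below shows, $N\nu(E)$ is the Weyl density near $E=0$. We therefore set

$$
\delta=1/N\nu(0),\qquad u_j=E_j/\delta .
$$

Our Fourier convention is $\hat\eta(\xi)=\int\eta(u)e^{2\pi iu\xi}du$.

**Theorem 1.** *Fix $V$, a generic $\phi$, and $\kappa>0$. There is $c\in(0,1]$ such that, whenever $\hat\eta$ is continuous, piecewise $C^2$ and supported in $[-c,c]$,*

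$$
\sum_j\eta(u_j)\longrightarrow\int\eta(u)\,du\qquad(N\to\infty), \tag{3}
$$

*uniformly in $\mu$ and in $0\le R\le N^{-\kappa}$.*

For the same test functions, the density in (1) gives $\int\eta-\tfrac12\eta(0)$. The subtracted half level is the $1/E$ term of the Green's function, which [2] derives from the $C$-mode. Theorem 1 says that this term is absent.

For the proof we may assume $\kappa\le2$. Then $\tau$ and $1/N$ are both at most $\varepsilon:=N^{-\kappa/2}$. Fix an integer $m>4/\kappa$, so that $N^2\varepsilon^m\to0$. All estimates below are uniform in $\mu$ and $R$. A quantity is *negligible* if it is $O(N^{-k})$ for every $k$. We conjugate $F$ by $\mathrm{diag}(D,D)$, which preserves the form (2) and replaces $U$ by $e^{i\mu}D^2\Phi$.

We need the standard semiclassical calculus on the torus [11], in the following explicit form. A *symbol* is a function $a(x)=\sum_la_l(q_0)e^{2\pi ilq_1}$, possibly depending on $N$, with each derivative bounded uniformly in $N$. It is *analytic* if its Fourier coefficients decay exponentially, uniformly in $N$. Define

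$$
(\mathrm{Op}(a)\Psi)_j=\sum_la_l(j/N)\,\Psi_{j+l}. \tag{4}
$$

For $e_{kl}=e^{2\pi i(kq_0+lq_1)}$, the operators $\mathrm{Op}(e_{kl})$ are unitary, and

$$
\mathrm{Op}(e_{kl})\,\mathrm{Op}(e_{k'l'})=e^{2\pi ilk'/N}\mathrm{Op}(e_{k+k',l+l'}),\qquad
\Phi^{-1}\mathrm{Op}(e_{kl})\,\Phi=e^{-2\pi ikl/N}\mathrm{Op}(e_{-l,k}).
$$

Passing from $\mathrm{Op}(a)$ to $D^{-2}\mathrm{Op}(a)D^2$ multiplies $a_l(q)$ by $\exp\big(4\pi il\int_0^1V'(q+sl/N)\,ds\big)$. Taylor expansion of these phase factors gives three facts.

**(i)** The operators $\mathrm{Op}(a)\mathrm{Op}(b)$, $\mathrm{Op}(a)^\dagger$ and $U^{\mp1}\mathrm{Op}(a)U^{\pm1}$ have symbols with asymptotic expansions in $1/N$. The leading terms are $ab$, $\bar a$ and $a\circ f^{\pm1}$. All further terms are local expressions in the derivatives of these functions. In particular, disjoint supports give a negligible product.

**(ii)** These operations preserve analytic symbols, and the remainder after the leading term is $1/N$ times an analytic symbol. Indeed, on the strip $|\mathrm{Im}\,q|\le w$ the multiplier above is bounded by $e^{Cw|l|}$, which is absorbed by the decay of $a_l$ when $w$ is small.

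**(iii)** We have $\|\mathrm{Op}(a)\|\le\sup|a|+o(1)$ and $N^{-1}\mathrm{Tr}\,\mathrm{Op}(a)=\int a+o(1)$. The entries of $\mathrm{Op}(a)$ decay faster than any power of the cyclic distance $d(j,k)$. The norm bound follows by applying (i) to $a$ and $(C^2-|a|^2)^{1/2}$ with $C>\sup|a|$.

Formula (4) also defines operators on $\ell^2(\mathbb Z)$, with the same product rule and norm bound. The entries of the $N\times N$ matrix are obtained from these by summing over column indices congruent modulo $N$.

Next we unfold the dynamics along a trajectory, in an operator version of Andreev's reduction to one dimension [12]. The operator $Z_n=U^{-n}ZU^n$ has the analytic symbol $e^{i\phi(q_n)}+O(1/N)$. For $\ell\ge m$, attach to each chord $n\in[-\ell,\ell]$ a pair $(p_n,h_{n+1})\in\mathbb C^{2N}$, and let $\Pi_n$ project onto that pair. Define a unitary operator $K$ on this chain by

$$
p_n'=\tau p_{n-1}-\sigma Z_nh_{n+1},\qquad h_n'=\sigma Z_n^\dagger p_{n-1}+\tau h_{n+1}\qquad(-\ell<n\le\ell),
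$$

with $p'_{-\ell}=-Z_{-\ell}h_{-\ell+1}$ and $h'_{\ell+1}=Z^\dagger_{\ell+1}p_\ell$ at the ends. Then $K=B+O(\tau)$, where $B$ acts on chord $n$ as

$$
B_n=\begin{pmatrix}0&-Z_n\\Z_{n+1}^\dagger&0\end{pmatrix},\qquad B_n^2=-\mathrm{Op}(e^{-i\theta_n})+O(1/N). \tag{5}
$$

Both error terms hold in the sense of analytic symbols. Operators on $\mathbb C^N$ act on the chain componentwise.

The chain is related to the dot by the folding map $W(p,h)=(\sum U^np_n,\sum U^nh_n)$. Since $ZU^n=U^nZ_n$, the bounded operator $\mathcal E=FW-WK$ depends only on $p_\ell$ and $h_{-\ell+1}$. Thus

$$
\mathcal E=\mathcal E\,(\Pi_\ell+\Pi_{-\ell}),\qquad F^tW-WK^t=\sum_{s=0}^{t-1}F^{t-1-s}\mathcal EK^s\quad(t\ge0). \tag{6}
$$

The next lemma says that the drift is slow and has a definite direction. Given a point of the torus and a small $r>0$, let $\chi$ be smooth and supported in the open square of half-side $r$ around it. Let $\tilde\chi=\alpha_0(q_0)\alpha_1(q_1)$ be smooth, equal to one on the square of half-side $2r$, and supported in that of half-side $3r$.

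**Lemma 2.** *For fixed $\ell,\chi,\tilde\chi$ there is $c_1>0$ such that, for large $N$:*

*(a) $(1-\mathrm{Op}(\tilde\chi))K^t\,\mathrm{Op}(\chi)$ is negligible, uniformly for $|t|\le2c_1N$;*

*(b) $|\mathrm{Tr}\,[K^t\Pi_0\mathrm{Op}(\chi)]|\le CN(1+t)^{-2}$ for $0\le t\le2c_1N$.*

*Proof.* Let $\mathbf K$ be the operator on $\ell^2(\mathbb Z)$ with the same matrix of symbols as $K$. We use exponential weights, following Combes and Thomas [13]. The operator $\mathbf K_y=e^{yj}\mathbf Ke^{-yj}$ is obtained by replacing $q_1$ with $q_1+iy/2\pi$ in the symbols. By analyticity it is uniformly bounded for $|y|\le y_0$, for some $y_0>0$. Moreover

$$
|\mathbf K^t(j,k)|\le e^{y(k-j)}\|\mathbf K_y^t\|\qquad(t\ge0). \tag{7}
$$

Taking $y=\pm y_0$ gives

$$
|\mathbf K^t(j,k)|\le e^{Ct-y_0|j-k|}. \tag{8}
$$

Sum over congruent columns, and argue in the same way for $K^{-1}=K^\dagger$. This gives $|K^t(j,k)|\le Ce^{C|t|-y_0d(j,k)}$.

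For small $c_1$, propagation over a distance $r$ in $q_0$ is therefore negligible. Conjugation by $U$ turns functions of $q_1$ exactly into functions of $q_0$, and it turns $Z_n$ into $Z_{n-1}$. So the same bound holds for $q_1$. Together with (i), this proves (a).

For (b), conjugate by $U^\ell$ so that the chords are numbered $0,\dots,2\ell$. This replaces $\chi$ by another symbol. The derivatives $k_n=\partial q_n/\partial q_1$, taken at fixed $q_0$, satisfy $k_0=0$, $k_1=1$ and

$$
k_{n+1}=2V''(q_n)k_n-k_{n-1}\ge3k_n\qquad(n\ge1).
$$

Since $\pi<\phi'<3\pi$, it follows that

$$
\frac{\partial\theta_n}{\partial q_1}=\phi'(q_{n+1})k_{n+1}-\phi'(q_n)k_n>0\qquad(n\ge0).
$$

A single small shift $y=-y_1<0$ thus makes $\sup|e^{-i\theta_n}|<1$ for all the chords at once. By (5) and (iii), $\|\mathbf K_{-y_1}^2\|\le e^{-2\beta}$ for some $\beta>0$ and all large $N$.

Use (7) with this $y$ for the nearest congruent column. Use (8) for the other columns, which lie at distance at least $N/2$. For small $c_1$ we obtain, up to a negligible term,

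$$
|K^t(j,k)|\le Ce^{-\beta t+y_1d(j,k)}.
$$

In the trace, the pairs with $d(j,k)\le\beta t/2y_1$ now contribute $O(Ne^{-\beta t/2})$. For the remaining pairs use $|K^t(j,k)|\le1$ and the rapid decay in (iii). ∎

The second ingredient is that nonresonant chords act as a barrier at low energy.

**Lemma 3.** *Let $\Omega$ be open and $n\in[-\ell,\ell]$. Suppose that $|1+e^{-i\theta_{n'}}|\ge\gamma>0$ on $\Omega$ for every chord $n'$ with $|n'-n|<m$. Let $P$ be the spectral projector of $K$ for $|\lambda-1|\le\gamma/6$. Then*

$$
\|\mathrm{Op}(\chi)\Pi_nP\|=O(\varepsilon^m)\qquad\text{for all }\chi\in C_c^\infty(\Omega).
$$

*Proof.* Put $Y=\mathrm{Op}(\chi)\Pi_nP$. Choose $\chi_1\in C_c^\infty(\Omega)$ with $0\le\chi_1\le1$, equal to one near $\mathrm{supp}\,\chi$. By (5) and (i),

$$
\mathrm{Op}\Big(\frac{\chi_1}{1+e^{-i\theta_n}}\Big)(1+B_n)(1-B_n)=\mathrm{Op}(\chi_1)+O(1/N).
$$

Also, $\mathrm{Op}(\chi_1)Y-Y$ is negligible. So, up to a negligible term, (iii) gives $\|Y\|\le(3/\gamma)\|(1-B_n)Y\|$ for large $N$. Since $P$ commutes with $K$,

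$$
(1-B_n)Y=Y(1-K)+\mathrm{Op}(\chi)\Pi_n(K-B)P+[\mathrm{Op}(\chi),B_n]\Pi_nP .
$$

The first term on the right has norm at most $\gamma\|Y\|/6$ and can be absorbed. In the other two, the operators to the left of $P$ are $O(\varepsilon)$ and involve only the chords $n-1,n,n+1$. By (i), inserting $\mathrm{Op}(\chi_1)$ in front of $P$ changes them negligibly. Hence, up to a negligible term,

$$
\|Y\|\le C\varepsilon\sum_{|n'-n|\le1}\|\mathrm{Op}(\chi_1)\Pi_{n'}P\| .
$$

Iterate this inequality $m$ times. ∎

*Proof of Theorem 1.* For each $x$, genericity provides $\ell\ge m$ with $f^nx\notin\Gamma$ for $\ell-m\le|n|\le\ell$. Choose an open square $\Omega$ of half-side $4r$ around $x$, so small that this remains true on its closure. We impose one further condition.

- If $x$ is periodic, its entire orbit avoids $\Gamma$. We take $\ell=m$, so that every chord of the chain is nonresonant on $\overline\Omega$.
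- If $x$ is not periodic, we require $f^n\overline\Omega\cap\overline\Omega=\emptyset$ for $0<|n|\le\ell$.

Finitely many of the squares of half-side $r$ cover the torus. Take a subordinate partition of unity $\sum\chi=1$. Each $\chi$ comes with its own $\ell$, $K$, $W$ and $\tilde\chi$. Let $\gamma>0$ be a common lower bound for $|1+e^{-i\theta_n}|$ in all the nonresonance conditions, and let $c_1$ be a common constant for Lemma 2.

Fix a smooth function $H(\lambda)=\sum_sH_s\lambda^s$ on the unit circle, with $0\le H\le1$, equal to one near $\lambda=1$ and supported in $|\lambda-1|\le\gamma/6$. We shall estimate

$$
w_N(t)=N^{-1}\mathrm{Tr}\,[F^tH(F)],\qquad 0\le t\le c_1N .
$$

The first step is to pass from the dot to the chain. Write $K=K_0+\tau J$, where $K_0$ is a contraction preserving each chord and $J$ is a contraction connecting neighbouring chords. Expand $K^s$, stopping at the $m$-th factor $\tau J$. Since $\ell\ge m$, this gives $\|\Pi_{\pm\ell}K^s\Pi_0\|\le(|s|\tau)^m$. The same argument with $K^\dagger$ covers $s<0$.

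The coefficients $H_s$ decay rapidly. So (6), and its analogue for negative times, yield

$$
H(F)W\Pi_0=WH(K)\Pi_0+O(\varepsilon^m).
$$

For $0\le s\le c_1N$, Lemma 2(a) and the decay of the coefficients of $H$ show that, up to a negligible term,

$$
\Pi_{\pm\ell}K^sH(K)\Pi_0\mathrm{Op}(\chi)=\mathrm{Op}(\tilde\chi)\Pi_{\pm\ell}P\,K^sH(K)\Pi_0\mathrm{Op}(\chi).
$$

This is $O(\varepsilon^m)$ by Lemma 3. A second use of (6) gives

$$
F^tH(F)W\Pi_0\mathrm{Op}(\chi)=WK^tH(K)\Pi_0\mathrm{Op}(\chi)+O(N\varepsilon^m).
$$

On chord $n$ the map $W$ equals $W_0U^n$, where $W_0=\mathrm{diag}(1,U)$ is unitary. Multiply by $W_0^{-1}$, take the trace, and sum over $\chi$. With the $2N\times2N$ matrices $A_n=\Pi_nK^tH(K)\Pi_0\mathrm{Op}(\chi)$, the result is

$$
Nw_N(t)=\sum_\chi\sum_{|n|\le\ell}\mathrm{Tr}\,[U^nA_n]+O(N^2\varepsilon^m). \tag{9}
$$

The second step is to remove the terms with $n\ne0$. For a square centred at a periodic point, apply Lemma 3 to $\tilde\chi$ and chord $0$. By (i) it gives $\|P\Pi_0\mathrm{Op}(\chi)\|=O(\varepsilon^m)$, so every $A_n$ is $O(\varepsilon^m)$.

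For any other square, Lemma 2(a) and (i) show that $A_n-\mathrm{Op}(\tilde\chi)A_n\mathrm{Op}(\tilde\chi)$ is negligible. So is $\mathrm{Op}(\tilde\chi)U^n\mathrm{Op}(\tilde\chi)$ for $0<|n|\le\ell$, by disjointness of supports. By cyclicity of the trace, these terms too fit into the error in (9).

The third step concerns the remaining terms,

$$
\mathrm{Tr}\,A_0=\sum_sH_s\,\mathrm{Tr}\,[K^{t+s}\Pi_0\mathrm{Op}(\chi)].
$$

Use Lemma 2(b) for $|s|\le t/2$, and the decay of $H_s$ otherwise. Since $w_N(-t)=\overline{w_N(t)}$, we conclude that

$$
|w_N(t)|\le C(1+|t|)^{-2}+o(1/N)\qquad\text{uniformly for }|t|\le c_1N. \tag{10}
$$

For fixed $t$ we may replace $K$ by $B$ in the limit. The leading symbol of $B_0$ is traceless, and its eigenvalues $e^{-iE}$ are the two solutions of $2E+\pi=\theta\bmod2\pi$. By (iii) and $\sum\chi=1$,

$$
w_N(t)\longrightarrow w(t)=\int_{-\pi}^{\pi}e^{-itE}H(e^{-iE})\,\nu(E)\,dE,\qquad\sum_tw(t)=2\pi\nu(0).
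$$

Finally, put $c=\min\{1,c_1/2\pi\nu(0)\}$. The hypothesis on $\hat\eta$ gives $|\eta(u)|\le C(1+u^2)^{-1}$. Inserting the factor $H$, and periodizing $\eta(E/\delta)$ in $E$, therefore each cost $O(N^{-2})$ per level. Poisson summation gives

$$
\sum_j\eta(u_j)=\frac1{2\pi\nu(0)}\sum_{|t|\le c_1N}\hat\eta\Big(\frac{t\delta}{2\pi}\Big)w_N(t)+O(1/N).
$$

By (10) and dominated convergence, the right side tends to $\hat\eta(0)$. ∎

Apply Theorem 1 to $k(u)+k(u+1/2c)$, where $k(u)=(\sin\pi cu/\pi cu)^2$. This function is bounded below by a positive multiple of $(1+u^2)^{-1}$. Hence

$$
\sum_j(1+u_j^2)^{-1}\le C\qquad\text{for all }N,\ \mu\text{ and }R\le N^{-\kappa}. \tag{11}
$$

The announced lower bound follows.

**Corollary.** *Fix $V$ and a generic $\phi$. Let $R=R_N$ be any sequence, and average over $\mu$ with any distribution, which may depend on $N$. If the mean density of the $u_j$ converges on compactly supported continuous test functions to $\rho$ in (1), then $R_N\ge N^{-o(1)}$.*

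*Proof.* Otherwise $R_N\le N^{-\kappa}$ along a subsequence, for some $\kappa>0$. By (11), the convergence extends to Schwartz test functions along that subsequence. Choose one with $\hat\eta$ supported in $[-c,c]$ and $\eta(0)\ne0$. The limit would then equal both $\int\eta$ and $\int\eta-\frac12\eta(0)$. ∎

Averaging over small changes of the phase does not help either. The proof uses genericity only through finitely many strict inequalities on compact sets. For given $\kappa$, (3) therefore holds uniformly in a neighbourhood of each generic $\psi$, with each sample scaled by its own $\delta$.

We now attach a lead. Each of the $N$ channels is coupled to it through a tunnel barrier of transmission $T$, which is the regime of many weakly coupled channels. With $\varrho=\sqrt{1-T}$, the scattering matrix at the Fermi energy and the Andreev conductance are

$$
S=(F-\varrho)(1-\varrho F)^{-1},\qquad g=2\,\mathrm{Tr}\,S_{\rm hp}^\dagger S_{\rm hp},
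$$

where $S_{\rm hp}$ is the block converting particles into holes. The level width is $T/2$ to leading order, so the parameter in (1) is $X=\pi T/\delta$.

**Theorem 2.** *Under the assumptions of Theorem 1, let $N\to\infty$ with $X>0$ fixed. Then, uniformly in $\mu$ and $R\le N^{-\kappa}$,*

$$
\limsup_{N\to\infty}|g-X|\le Ce^{-cX/4},
$$

*where $C$ is independent of $X$.*

Thus the weak-localization term $-1$ in (1) is missing.

*Proof.* Let $Q=\mathrm{diag}(1,-1)$ be the charge, and put $S'=1+S$. Unitarity gives $\|S_{\rm hp}\|_2=\|S_{\rm ph}\|_2$ in the Hilbert–Schmidt norm. Therefore

$$
g=\tfrac14\|[Q,S']\|_2^2=\tfrac12\|S'\|_2^2-\tfrac12\mathrm{Tr}\,[QS'^\dagger QS'] . \tag{12}
$$

On a level $E$, the eigenvalue of $S'$ has squared modulus

$$
\frac{4(1-\varrho)^2\cos^2(E/2)}{(1-\varrho)^2+4\varrho\sin^2(E/2)} .
$$

Set $L(u)=[1+(2\pi u/X)^2]^{-1}$. For $|E|\le N^{-1/4}$ the last expression is $4L(E/\delta)(1+o(1))$. The other levels contribute $O(N^{-1/2})$ in total, both to $\|S'\|_2^2$ and to $\sum L(u_j)$. By (11), $\|S'\|_2^2=4\sum L(u_j)+o(1)$, and this quantity is bounded.

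Let $P_0$ project onto the levels with $|E|\le N^{-1/4}$. From (2), $\|QF+FQ\|=2\tau$, and so $\|P_0QP_0\|=O(\tau+N^{-1/4})$. As $\|(1-P_0)S'\|_2\to0$, the last term in (12) tends to zero. We obtain

$$
g=2\sum_jL(u_j)+o(1).
$$

This is the relation between conductance and density of states used in [2], here valid sample by sample.

The Fourier transform of $2L$ is $Xe^{-X|\xi|}$. Split it with a smooth cutoff that equals one on $[-c/2,c/2]$ and is supported in $[-c,c]$. By Theorem 1, the inner part contributes $X+o(1)$. The outer part and its second derivative have $L^1$ norm at most $Ce^{-cX/4}$. Its inverse transform is therefore bounded by $Ce^{-cX/4}(1+u^2)^{-1}$, and (11) completes the proof. ∎

To summarize, class C symmetry, a pairing field of zero mean, frequent Andreev reflection, and classical mixing well before the Heisenberg time do not together imply (1). For the maps constructed here, the density in (1) can emerge only if the Heisenberg time exceeds every power of the classical relaxation time $1/R$.

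The result leaves the random-matrix calculation of [2] intact and limits the range of systems it describes. It does not cover a barrier of fixed strength, since $m$ diverges as $\kappa\to0$ and we have no uniform bound on $c$. We therefore do not claim that the lower bound is sharp. Nor does the proof apply in the presence of impurities or of a field that bends trajectories. Either of these spoils the smooth retracing on which it rests, and the disorder that [2] mentions as helpful may well be essential when the interface is nearly transparent.

---

[1] O. Bohigas, M. J. Giannoni and C. Schmit, Phys. Rev. Lett. **52**, 1 (1984).

[2] A. Altland and M. R. Zirnbauer, Phys. Rev. Lett. **76**, 3420 (1996); cond-mat/9508026.

[3] A. Altland and M. R. Zirnbauer, Phys. Rev. B **55**, 1142 (1997); cond-mat/9602137.

[4] I. Kosztin, D. L. Maslov and P. M. Goldbart, Phys. Rev. Lett. **75**, 1735 (1995).

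[5] A. V. Shytov, P. A. Lee and L. S. Levitov, Phys. Usp. **41**, 207 (1998); cond-mat/9709329.

[6] P. G. Silvestrov, M. C. Goorden and C. W. J. Beenakker, Phys. Rev. Lett. **90**, 116801 (2003); cond-mat/0208192.

[7] S. Gnutzmann, B. Seif, F. von Oppen and M. R. Zirnbauer, Phys. Rev. E **67**, 046225 (2003); cond-mat/0207388.

[8] C. W. J. Beenakker, Lect. Notes Phys. **667**, 131 (2005); cond-mat/0406018.

[9] Ph. Jacquod, H. Schomerus and C. W. J. Beenakker, Phys. Rev. Lett. **90**, 207004 (2003); cond-mat/0212522.

[10] R. Bowen, *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms*, Lecture Notes in Mathematics **470** (Springer, 1975). We use that, for a smooth area-preserving Anosov map of the torus and smooth $a,b$, the difference $\int(a\circ f^n)\,b-\int a\int b$ is exponentially small in $|n|$.

[11] A. Bouzouina and S. De Bièvre, Commun. Math. Phys. **178**, 83 (1996); M. Zworski, *Semiclassical Analysis* (AMS, 2012).

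[12] A. F. Andreev, Sov. Phys. JETP **19**, 1228 (1964).

[13] J. M. Combes and L. Thomas, Commun. Math. Phys. **34**, 251 (1973). Shifting a phase variable into the complex plane is also the idea behind M. R. Herman, Comment. Math. Helv. **58**, 453 (1983).
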